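\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\ts}{\theta^\star}
\newcommand{\DR}{\texttt{DR}}
\newcommand{\ACC}{\texttt{DR+ACC}}
\newcommand{\est}[1]{\hat\theta_{\texttt{#1}}}
\newcommand{\oreg}{\est{OR}}
\newcommand{\ipw}{\est{IPW}}
\newcommand{\dr}{\est{DR}}
\newcommand{\acc}{\est{DR+ACC}}
\newcommand{\KL}{\mathrm{KL}}
\setlist[enumerate]{label=\textbf{\alph*.}}

\title{\textbf{One wrong model is enough: exact divergence rates for doubly robust estimators}}
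\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust estimators can fail badly when both nuisance models are wrong. This has been named \textit{double fragility}, and clipping has been proposed as a cure. We ask whether the failure needs two wrong models, and show that it does not, even in the benchmark of Kang and Schafer. There, with a misspecified propensity model and the \textit{correct} outcome model, the augmented inverse probability weighted estimator diverges faster than every power of the sample size $n$. Its normalized and weighted least squares versions are inconsistent too. The clipped estimator converges when both models are wrong, but diverges with probability one half once the outcome model is corrected. For logistic and least squares fits in general, we give a necessary and sufficient condition for double robustness. With heavy-tailed covariates, we show that the moments of the correction grow exponentially in $n$, and we compute the exponent, which does not depend on the outcome model. The fastest possible growth of the mean absolute correction is $e^{\omega n+o(n)}$, where $\omega=0.2784\ldots$ solves $\omega e^{\omega+1}=1$. Finally, no function of the three estimates used by clipping restores double robustness, while one further statistic does.
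\end{abstract}

\section{Introduction}

Estimating a mean from incomplete data usually requires a model for the outcome or a model for the probability of observing it. Doubly robust (\DR) estimators use both, and are designed to be consistent when either is right \citep{robins1994,bang2005}. Much of our intuition about them comes from the simulation of \citet{kang2007}. Its usual reading is that \DR{} estimators work with one wrong model and can break down with two.

\citet{testa2025} call this breakdown \textit{double fragility} and trace it to the product of the two nuisance errors. Their remedy, \ACC, clips the \DR{} estimate to an interval around the outcome regression and inverse probability weighting estimates. They also notice that the simulated bias of \DR{} increases with the sample size, and leave this unexplained.

We ask a question that the name seems to rule out: \textit{is double fragility double?} That is, would the explosion go away if the outcome model were repaired? The answer is no. The divergence and its rate are set by the propensity model alone. In the Kang--Schafer design, the wrong outcome model fixes the direction of the divergence, and this is why clipping works there.

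\subsection{A preview of our results}

In the Kang--Schafer design the target equals $210$, and the misspecified logistic model contains a lognormal covariate. The inverse weights are thus exponentials of a lognormal variable, and one observation eventually outweighs all the others combined. Let $m_n=\exp\{\sqrt{(\log n)/2}-1/2\}$, which exceeds every power of $\log n$ for large $n$. For a constant $b>0$ and a vanishing clipping slack, we obtain the following limits.

\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Estimator} & \textbf{Correct outcome model} & \textbf{Incorrect outcome model}\\
\midrule
Outcome regression & $210$ & finite limit\\
\DR & $\pm e^{(b+o_\PP(1))m_n}$, fair random sign & $-e^{(b+o_\PP(1))m_n}$\\
Normalized \DR & $\mathcal N(210,1)$ & $-\infty$\\
\ACC & $210$ or $+\infty$, each with probability $1/2$ & finite limit\\
\bottomrule
\end{tabular}
\end{center}

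Moments grow much faster than typical values. A logistic fit resists an outlier only partly, so one observation of size proportional to $n$ can receive a weight exponential in $n$. Theorem~\ref{th:moments} turns this into an exact formula for the growth rate, with a sharp universal upper limit.

\subsection{Related work}

\textbf{Misspecified nuisance models.} \citet{kang2007} observed that weighting gets worse with $n$ in their design. \citet{robins2007} traced the poor results to highly variable weights, one of which exceeded $17{,}000$, and advocated bounded estimators. \citet{waernbaum2017} derive probability limits under complete misspecification, assuming that the limiting working propensity is bounded away from zero. \citet{kalavasis2024} construct instances in which small worst-case propensity errors inflate the root mean squared error of \DR{} arbitrarily, even with accurate outcome regressions. \citet{yang2026} study finite samples under poor overlap and find the outcome model to be the more influential one. That double robustness needs some regularity condition is well understood. To our knowledge, the exact condition, its failure in the standard benchmark, and the growth rates under a fixed law with fitted nuisances are new.

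\textbf{Heavy-tailed weights.} \citet{khan2010}, \citet{ma2020} and \citet{dorn2025} treat weak overlap when the propensity score is known or consistently estimated. The true weights have mean one, so their tail index is at least one. We study indices below one, which only misspecification can produce. \citet{ma2020} handle fitted logistic weights under an exponential moment condition on the covariates. We need two moments, and our large deviation result concerns covariates without exponential moments.

\textbf{Borrowed ideas.} The condition in Theorem~\ref{th:criterion} is the one in Feller's weak law of large numbers. Domination of a sum by its largest term goes back to \citet{darling1952}. Our moment lower bound combines two classical devices, Cram\'er's change of measure and a single big jump. The mean weight, used in Section~\ref{sec:repair}, is a familiar diagnostic \citep{cole2008}.

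\subsection{Roadmap}

Section~\ref{sec:setup} defines the estimators. Section~\ref{sec:general} contains the general theory, which Section~\ref{sec:ks} applies to the benchmark. Section~\ref{sec:repair} identifies what a repair requires, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material.

\section{Problem setup and review of the estimators}
\label{sec:setup}

\subsection{Setup and notation}

We observe $n$ independent copies of $(X,R,RY)$ and estimate $\ts=\E Y$. A unit is \textit{labeled} if $R=1$. Write $\pi^\star(X)=\PP(R=1\mid X)$, $\mu^\star(X)=\E[Y\mid X]$ and $\varepsilon=Y-\mu^\star(X)$. The propensity model uses a feature vector $U$, and the outcome model uses a feature vector $V$. Both are fixed functions of $X$, and both have a coordinate, numbered $0$, equal to one.

\begin{assumption}[Regularity]
\label{ass}
Unless stated otherwise, the following conditions hold.
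\begin{enumerate}
\item \textbf{Identifiability.} $R$ and $Y$ are independent given $X$, and $0<\pi^\star(X)<1$ almost surely.
\item \textbf{Moments.} $\E[|U|^2+|V|^2+Y^2]<\infty$, and $\E[UU^\top]$ and $\E[VV^\top]$ are nonsingular.
\item \textbf{Noise.} Given $X$, the variance and the Lebesgue density of $\varepsilon$ are bounded by a constant $K$.
\end{enumerate}
\end{assumption}

Let $\sigma(z)=1/(1+e^{-z})$. Let $\hat\beta$ be the logistic maximum likelihood estimate from regressing $R$ on $U$, set to zero if there is no unique maximizer. Let $\hat\gamma$ be the minimum-norm least squares coefficient of $Y$ on $V$ among labeled units. As in \citet{kang2007}, both are fitted on the full sample. With weights $w_i=R_i/\sigma(\hat\beta\cdot U_i)$ and residuals $r_i=Y_i-\hat\gamma\cdot V_i$, define
\[
\oreg=\frac1n\sum_{i}\hat\gamma\cdot V_i,\qquad
\ipw=\frac1n\sum_{i}w_iY_i,\qquad
\dr=\oreg+\Delta_n,\qquad
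\Delta_n=\frac1n\sum_{i}w_ir_i .
\]
We call $\Delta_n$ the \textit{correction}. The population log-likelihood
\[
L(\beta)=\E\log\sigma\big((2R-1)\beta\cdot U\big)
\]
is twice continuously differentiable, has negative definite Hessian, and tends to $-\infty$ as $|\beta|\to\infty$. Denote its maximizer by $\bar\beta$, and the minimizer of $\E[R(Y-\gamma\cdot V)^2]$ by $\bar\gamma$. The \textit{limiting weight} is
\[
W=R/\sigma(\bar\beta\cdot U).
\]
The outcome model is \textit{correct} if $\mu^\star=\bar\gamma\cdot V$. The propensity model is correct if $\pi^\star=\sigma(\bar\beta\cdot U)$, in which case $\E W=1$.

\subsection{How is the correction usually stabilized?}

Normalizing the weights gives the H\'ajek estimator $\est{H}=\sum_i w_iY_i/\sum_i w_i$ and the normalized \DR{} estimator $\est{NDR}=\oreg+\sum_i w_ir_i/\sum_i w_i$. The estimator $\est{WLS}$ is $\oreg$ with the regression refitted by least squares with weights $w_i$. See \citet{robins2007} for all three.

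Given a slack $\delta_n\ge0$, the estimator $\acc$ of \citet{testa2025} can be written as the projection of $\dr$ onto
\[
I_n=\big[\min\{\oreg,\ipw\}-\delta_n,\ \max\{\oreg,\ipw\}+\delta_n\big].
\]
It lies between $\dr$ and $\oreg$, and also between $\dr$ and $\ipw$. Every estimator with values in $I_n$ is \textit{safe} in their sense: its error is at most $\max\{|\oreg-\ts|,|\ipw-\ts|\}+\delta_n$.

\section{Divergence under a single wrong model}
\label{sec:general}

We first determine when a correct outcome model protects the \DR{} estimator.

\begin{theorem}[Exact condition for double robustness]
\label{th:criterion}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item If the outcome model is correct, then $\dr\pto\ts$ if and only if $t\,\PP(W>t)\to0$ as $t\to\infty$.
\item If $t\,\PP(W>t)\to\infty$, then $|\dr|\pto\infty$ for every outcome model.
\item If $\PP(W>t)=t^{-\kappa+o(1)}$ with $\kappa\in[0,1)$, and $Y$ and $V$ have moments of all orders, then for every outcome model
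\[
\frac{\log|\dr-\ts|}{\log n}\pto\frac1\kappa-1\in(0,\infty].
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Overlap is no protection]
A correct propensity model satisfies the condition in part \textbf{a}, however weak the overlap, because $\E W=1$. Conversely, suppose that $\pi^\star$ is bounded away from zero. Then $\kappa$ is the exponential decay rate of the left tail of $\bar\beta\cdot U$, and a lognormal or polynomial tail gives $\kappa=0$. Strict overlap ensures that units which the working model regards as nearly impossible to label do get labeled.
\end{remark}

Simulation studies mostly report moments, so we turn to these. Call a vector $u\ne0$ \textit{heavy} if there are sets $A_n$ of covariate values such that
\[
\log\PP(R=1,X\in A_n)=o(n),\qquad \sup_{A_n}|U/n-u|\to0,\qquad \sup_{A_n}\log|V|=o(n).
\]
For example, let $U=(1,X)$ with $X$ multivariate Student, let $\pi^\star$ be bounded away from zero, and let $V$ grow at most polynomially. Then every $(0,z)$ with $z\ne0$ is heavy.

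Let $\omega=0.27846\ldots$ solve $\omega e^{\omega+1}=1$. For $p>0$, define
\begin{equation}
\label{eq:Lambda}
\Lambda_p=\sup_{\beta}\ \inf_{\xi\in\RR}\ \log\E\exp\Big\{(p\,\beta\cdot U+\xi)\big(R-\sigma(\beta\cdot U)\big)\Big\}.
\end{equation}

\begin{theorem}[Exact growth of moments]
\label{th:moments}
Let Assumption~\ref{ass} hold, with $\E|Y|^p<\infty$.
\begin{enumerate}
\item For every data set, $\max_iw_i\le2e^{\omega(n-1)}$ and $|\Delta_n|\le2e^{\omega(n-1)}\max_i|Y_i|$.
\item Suppose that $U=(1,Z)$, where $Z$ has a density, that every $(0,z)$ with $z\neq0$ is heavy, and that $\bar\beta$ has a nonzero slope. Then, for every outcome model, correct or not,
\[
\lim_{n\to\infty}\frac1n\log\E|\Delta_n|^p=\Lambda_p\in(0,p\omega].
\]
\item The constant $\omega$ is sharp. There are laws as in part \textbf{b}, with a scalar covariate, a correct outcome model and $\pi^\star$ bounded away from $0$ and $1$, for which $\Lambda_p$ is arbitrarily close to $p\omega$.
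\end{enumerate}
\end{theorem}

\begin{remark}[Reading the formula]
The samples that attain the rate contain one labeled outlier of size proportional to $n$, while the other units follow an exponentially tilted law. In \eqref{eq:Lambda}, $\beta$ is the fit that such a sample produces, and $\xi$ is a multiplier for the score equation of the intercept. One cannot replace $\hat\beta$ by $\bar\beta$ here: in part \textbf{b}, $W$ has no finite moment of positive order. We state the result for $\Delta_n$ because $\oreg$ may lack moments for an unrelated reason, namely nearly singular designs. The lower bound also holds for $\E|\dr-\ts|^p$.
\end{remark}

\section{Application to the Kang--Schafer benchmark}
\label{sec:ks}

The covariate is $X=T\sim\mathcal N(0,I_4)$, the noise $\varepsilon$ is an independent standard normal, and
\[
Y=210+13.7\,(2T_1+T_2+T_3+T_4)+\varepsilon,\qquad
\pi^\star=\sigma(\alpha\cdot T),\qquad \alpha=(-1,\,0.5,\,-0.25,\,-0.1).
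\]
Throughout this section the propensity model is the incorrect one, $U=(1,F_1,F_2,F_3,F_4)$, where
\[
F_1=e^{T_1/2},\quad F_2=\frac{T_2}{1+e^{T_1}}+10,\quad F_3=\Big(\frac{T_1T_3}{25}+0.6\Big)^3,\quad F_4=(T_2+T_4+20)^2 .
\]
The correct outcome model is $V=(1,T)$, and the incorrect one is $V=U$. Assumption~\ref{ass} holds for both. The analysis depends on the signs of two implicitly defined coefficients, which we obtain from the symmetry $T\mapsto-T$, without numerical integration.

\begin{lemma}[Signs]
\label{lem:signs}
The coefficient of $F_1$ satisfies $b:=-\bar\beta_1>0$. If $V=U$, then also $\bar\gamma_1>0$.
\end{lemma}

Put $a_n=\sqrt{2\log n}$, so that $m_n=e^{(a_n-1)/2}$. Let $\widehat{\mathrm{se}}^2=n^{-2}\sum_i(\hat\gamma\cdot V_i+w_ir_i-\dr)^2$ be the usual variance estimate.

\begin{theorem}[Divergence in the benchmark]
\label{th:ks}
In the Kang--Schafer design, the following hold.
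\begin{enumerate}
\item With either outcome model,
\[
\frac{\log|\dr-\ts|}{m_n}\pto b,\qquad
\frac{|\dr-\ts|}{\widehat{\mathrm{se}}}\pto1,\qquad
\est{H}-27.4\,a_n\leadsto\mathcal N(184.655,\ 564.07).
\]
\item With the incorrect outcome model, $\dr\pto-\infty$ and $\est{NDR}/m_n\pto-\bar\gamma_1$.
\item With the correct outcome model, $\PP(\dr>\ts)\to1/2$ and $\est{NDR}\leadsto\mathcal N(210,1)$. Moreover, $(\est{WLS}-\ts)/\log n$ converges in distribution to a variable that is almost surely nonzero.
\item With either outcome model, $e^{n/400}\le\E|\Delta_n|\le e^{0.28n}$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Clipping survives two wrong models but not one]
\label{th:acc}
In the same design, let $\delta_n$ be bounded, and build $I_n$ from either $\ipw$ or $\est{H}$. With the incorrect outcome model, $\PP(\acc=\oreg-\delta_n)\to1$. With the correct outcome model,
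\[
\PP(\acc=\oreg-\delta_n)\to\tfrac12
\qquad\text{and}\qquad
\PP\big(\acc>27\sqrt{2\log n}\big)\to\tfrac12 .
\]
\end{theorem}

\begin{remark}[Why clipping worked]
The wrong regression overpredicts at the unit with the largest weight. Hence $\dr$ and $\ipw$ escape in opposite directions, and the projection returns the stable end of $I_n$. With the correct regression, the residual of that unit is noise, and half of the time they escape together. The safety bound of \citet{testa2025} remains true. Their consistency theorem, whose proof presumes finite probability limits, needs a tail condition on $W$. This is so in their setting of pre-trained nuisances as well, since our proof applies unchanged with $(\bar\beta,\bar\gamma)$ in place of $(\hat\beta,\hat\gamma)$.
\end{remark}

\begin{remark}[Why simulations hide the failure]
Divergence in probability sets in slowly: at $n=1000$ we have $m_n\approx3.9$, still below $\log n$. Published results are consistent with its onset. With the correct outcome model, \citet{testa2025} report root mean squared errors of $2.574$ for $\dr$ and $2.568$ for $\oreg$ at $n=200$, but $1.314$ and $1.128$ at $n=1000$. Coverage gives no warning in the limit either. By Theorem~\ref{th:ks}\textbf{a}, intervals of half-width $1.96\,\widehat{\mathrm{se}}$ around $\dr$ or $\acc$ cover $\ts$ with probability tending to one, while their width diverges.
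\end{remark}

\section{Restoring double robustness through the mean weight}
\label{sec:repair}

One might hope to choose a better slack, or a better way of combining the three estimates. This is impossible, already for pre-trained nuisances.

\begin{proposition}[Three estimates are not enough]
\label{prop:three}
Compute $\oreg,\ipw,\dr$ from the fixed nuisances $\hat\mu\equiv0$ and $\hat\pi(x)=\sigma(-x)$, $x\in\RR$. There are no Borel functions $g_n$ such that $g_n(\oreg,\ipw,\dr)\pto\ts$ under every missing-at-random law with $\pi^\star\equiv1/2$ and standard normal noise for which $\hat\mu=\mu^\star$ or $\hat\pi=\pi^\star$ almost surely.
\end{proposition}

One more number suffices. Let $\bar w=n^{-1}\sum_iw_i$, and define the \textit{gated} estimator
\[
\est{G}=\begin{cases}\acc&\text{if }\bar w\le2,\\ \oreg&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Double robustness without a tail condition]
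\label{th:gate}
Under Assumption~\ref{ass}, and for any slack sequence, $\est{G}$ is safe, and it is consistent whenever one of the two models is correct. With probability tending to one, it equals $\acc$ if $\E W<2$ and $\oreg$ if $\E W>2$.
\end{theorem}

\begin{remark}
Under a correct propensity model, $\est{G}$ therefore shares every limit law of $\acc$, including its efficient one. In Section~\ref{sec:ks} we have $\E W=\infty$, so $\est{G}$ is root-$n$ consistent with the correct outcome model and has a finite limit with the incorrect one.
\end{remark}

\section{Conclusions}
\label{sec:end}

The product of the nuisance errors describes the bias of a \DR{} estimator when that estimator has a limit. In the best-known example of fragility it has none, and repairing the outcome model does not supply one. The biases and root mean squared errors reported there for $\dr$ should not be read as approximations to large-sample constants.

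Two questions remain. Theorem~\ref{th:moments}\textbf{b} needs heavy tails in all directions, so for the benchmark itself we only bracket the exponent. Our moment results also concern absolute errors. The signed mean of the correction may involve cancellation between exponentially large terms, and we have not determined it.

\clearpage
\appendix
\section*{Supplementary Material}

\section{Technical lemmas}

Let $\mathbf w$, $\mathbf Y$ and $\boldsymbol\varepsilon$ be the vectors of weights, outcomes and noise terms of the labeled units. Let $H$ be the orthogonal projection onto the column space of their outcome design matrix. Then
\begin{equation}
\label{eq:proj}
\Delta_n=n^{-1}\mathbf w^\top(I-H)\mathbf Y .
\end{equation}
Write $\mathcal X=(X_i,R_i)_{i\le n}$, and set
\[
s_n=n^{-1}|(I-H)\mathbf w|,\qquad \rho_n=n^{-1}\Big(\sum_iW_i^2\Big)^{1/2}.
\]

\begin{lemma}[Anti-concentration]
\label{lem:anti}
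For $D=\Delta_n$ or $D=\dr-\ts$, and for $\eta>0$, we have $\PP(|D|<\eta s_n\mid\mathcal X)\le3K\eta$. If the outcome model is correct, then $\E[\Delta_n^2\mid\mathcal X]\le Ks_n^2$.
\end{lemma}

\begin{proof}
Given $\mathcal X$, the variable $\Delta_n$ is affine in $\boldsymbol\varepsilon$ with coefficient vector $(I-H)\mathbf w/n$. The coefficient vector of $\oreg$ lies in the range of $H$. Hence that of $D$ has norm at least $s_n$. If independent variables have densities bounded by $K$, then a linear combination with a unit coefficient vector has density at most $\sqrt2K$ \citep[Theorem~1.2]{rv2015}. This gives the first claim. With a correct outcome model, $(I-H)\mathbf Y=(I-H)\boldsymbol\varepsilon$, which gives the second.
\end{proof}

\begin{lemma}[Fitted and limiting weights]
\label{lem:weights}
We have $\hat\gamma\pto\bar\gamma$ and
\[
\max_{i:R_i=1}|\log(w_i/W_i)|\pto0,\qquad s_n=(1+o_\PP(1))\rho_n+O_\PP(n^{-1/4}).
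\]
\end{lemma}

\begin{proof}
The first claim is the law of large numbers. The maximizer of a concave sample criterion is root-$n$ consistent if the gradient is square integrable near the population maximizer and the population Hessian there is nonsingular \citep{niemiro1992}. Thus $\hat\beta-\bar\beta=O_\PP(n^{-1/2})$. Since $\max_i|U_i|=o_\PP(\sqrt n)$ and $\log\sigma$ is $1$-Lipschitz, the second claim follows.

The smallest eigenvalue of $\sum_iR_iV_iV_i^\top$ is of order $n$, so $|H\mathbf w|\le O_\PP(n^{-1/2})\sum_iW_i|V_i|$. By Cauchy--Schwarz,
\[
\sum_iW_i|V_i|\le n^{1/4}\sum_i|V_i|+n\rho_n\Big(\sum_i|V_i|^2\mathbf 1\{W_i>n^{1/4}\}\Big)^{1/2}
=O_\PP(n^{5/4})+\rho_n\,o_\PP(n^{3/2}).
\]
Hence $|H\mathbf w|/n\le O_\PP(n^{-1/4})+o_\PP(1)\rho_n$, while $|\mathbf w|/n=(1+o_\PP(1))\rho_n$.
\end{proof}

\begin{lemma}[One outlier and a tilted sample]
\label{lem:jump}
Let $P$ be the law of $(X,R)$, and let $Q$ have a positive bounded density $q$ with respect to $P$. Fix $\beta$ and put $v=\E_Q[(R-\sigma(\beta\cdot U))U]$. If $\beta\cdot v>0$ and $-v$ is heavy, then for $D=\Delta_n$ or $D=\dr-\ts$,
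\[
\liminf_n\frac1n\log\E|D|^p\ge p\,\beta\cdot v-\KL(Q\|P).
\]
\end{lemma}

\begin{proof}
Let $A_n$ be the sets associated with $-v$. Take $R_1=1$ and $X_1\in A_n$, and draw units $2,\dots,n$ from $Q$. Let $L_Q$ be the population log-likelihood under $Q$. The sample log-likelihood at $\beta'$, divided by $n$, converges in probability to
\[
L_Q(\beta')-(\beta'\cdot v)_+ .
\]
The convergence is uniform over $\beta'$ in compact sets and over $X_1\in A_n$. The limit is strictly concave. Since $\beta\cdot v>0$, its gradient at $\beta$ is $\nabla L_Q(\beta)-v=0$. By concavity, the sample maximizer therefore exists with probability tending to one, and converges to $\beta$.

Consequently there are events $B_n$, depending only on units $2,\dots,n$ and with $Q$-probability tending to one, on which, uniformly over $X_1\in A_n$,
\[
\hat\beta=\beta+o(1),\quad \max_{i\ge2}|U_i|\le\sqrt n,\quad
G:=\sum_{i\ge2}R_iV_iV_i^\top\succeq I,\quad
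\sum_{i\ge2}\log q(X_i,R_i)\le n\KL(Q\|P)+o(n).
\]
By the last bound and heaviness, the event $B_n\cap\{R_1=1,X_1\in A_n\}$ has probability at least $e^{-n\KL(Q\|P)-o(n)}$ under the true law. On this event $w_1=e^{n\beta\cdot v+o(n)}$, all other weights are at most $e^{O(\sqrt n)}$, and
\[
1-H_{11}=(1+V_1^\top G^{-1}V_1)^{-1}\ge e^{-o(n)} .
\]
It follows that
\[
ns_n\ge w_1\sqrt{1-H_{11}}-\Big(\sum_{i\ge2}w_i^2\Big)^{1/2}\ge e^{n\beta\cdot v-o(n)}.
\]
Lemma~\ref{lem:anti} with $\eta=1/(6K)$ gives $\E[|D|^p\mid\mathcal X]\ge\frac12\{s_n/(6K)\}^p$, and the result follows.
\end{proof}

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{th:criterion}}

\begin{proof}
By Lemma~\ref{lem:weights}, $\oreg\pto\bar\gamma\cdot\E V$, which equals $\ts$ if the outcome model is correct. Truncation at $Cn$ and Markov's inequality give, for $C,y>0$,
\begin{equation}
\label{eq:trunc}
\PP(\rho_n>y)\le n\PP(W>Cn)+\frac{2}{ny^2}\int_0^{Cn}t\,\PP(W>t)\,dt .
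\end{equation}
Since $\rho_n\ge\max_iW_i/n$, we also have
\begin{equation}
\label{eq:max}
\PP(\rho_n>y)\ge1-\exp\{-n\PP(W>ny)\}.
\end{equation}

\textbf{a.} If $t\PP(W>t)\to0$, then \eqref{eq:trunc} gives $\rho_n\pto0$. Lemma~\ref{lem:weights} gives $s_n\pto0$, and Lemma~\ref{lem:anti} gives $\Delta_n\pto0$. Otherwise $n\PP(W>n)$ is bounded away from zero along a subsequence. By \eqref{eq:max} and Lemma~\ref{lem:weights}, so is $\PP(s_n>1/2)$. By Lemma~\ref{lem:anti}, so is $\PP(|\dr-\ts|\ge1/(12K))$.

\textbf{b.} Here \eqref{eq:max} gives $\rho_n\pto\infty$. Thus $s_n\pto\infty$, and Lemma~\ref{lem:anti} applies.

\textbf{c.} For $\kappa'\in(\kappa,1)$, \eqref{eq:max} gives $\PP(\rho_n>n^{1/\kappa'-1})\to1$. The same two lemmas yield the lower bound. If $\kappa>0$, take instead $\kappa'\in(0,\kappa)$. Then $(\sum_iW_i)^{\kappa'}\le\sum_iW_i^{\kappa'}=O_\PP(n)$. Also $\max_i|r_i|=O_\PP(n^\eta)$ for each $\eta>0$. Hence $\Delta_n=O_\PP(n^{1/\kappa'-1+\eta})$, which is the upper bound.
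\end{proof}

\subsection{Proof of Theorem~\ref{th:moments}}

\begin{proof}
Let $\psi(z)=z\sigma(-z)$. Its maximizer solves $(z-1)e^z=1$, so it is $z=1+\omega$, and $\max\psi=\omega$. We use two elementary facts:
\begin{equation}
\label{eq:psi}
\beta\cdot U\,\{R-\sigma(\beta\cdot U)\}=\psi\big((2R-1)\beta\cdot U\big),\qquad
-\log\sigma(z)+\psi(z)\le\log2 .
\end{equation}
The second holds because its left side is the binary entropy of $\sigma(z)$.

\textbf{a.} If there is no unique maximum likelihood estimate, all weights are at most $2$. Otherwise put $z_i=(2R_i-1)\hat\beta\cdot U_i$. Multiplying the score equations by $\hat\beta$ gives $\sum_i\psi(z_i)=0$. For a labeled unit $i$, \eqref{eq:psi} then gives
\begin{equation}
\label{eq:w}
w_i\le2e^{-\psi(z_i)}=2\exp\Big\{\sum_{l\ne i}\psi(z_l)\Big\}\le2e^{\omega(n-1)} .
\end{equation}
By \eqref{eq:proj}, $|\Delta_n|\le|\mathbf w||\mathbf Y|/n\le\max_iw_i\max_j|Y_j|$.

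\textbf{b.} Let $f_{\beta,\xi}(X,R)$ be the exponent in \eqref{eq:Lambda}. It is at most $p\omega+|\xi|$. Taking $\xi=0$ shows that $\Lambda_p\le p\omega$.

\textit{Positivity.} Let $\beta$ have half the slope of $\bar\beta$, with the intercept that maximizes $L$ for this slope. Then $v=\nabla L(\beta)$ has intercept coordinate zero, so
\[
0<L(\bar\beta)-L(\beta)\le v\cdot(\bar\beta-\beta)=\beta\cdot v .
\]
By Jensen's inequality, $\log\E e^{f_{\beta,\xi}}\ge\E f_{\beta,\xi}=p\,\beta\cdot v$ for every $\xi$. Thus $\Lambda_p>0$.

\textit{Lower bound.} Fix any $\beta$ with $\lambda:=\inf_\xi\log\E e^{f_{\beta,\xi}}>0$. The infimum is attained at some $\xi$, because $R-\sigma(\beta\cdot U)$ takes both signs. Define $Q$ by the density $q=e^{f_{\beta,\xi}-\lambda}$, and define $v$ as in Lemma~\ref{lem:jump}. Optimality of $\xi$ says that $v$ has intercept coordinate zero. Hence
\[
0\le\KL(Q\|P)=\E_Qf_{\beta,\xi}-\lambda=p\,\beta\cdot v-\lambda .
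\]
So $\beta\cdot v>0$ and $-v$ is heavy. Lemma~\ref{lem:jump} gives the lower bound $\lambda$. Now take the supremum over $\beta$.

\textit{Upper bound.} Fix $\eta>0$. We claim that the parameter space has a finite cover by open sets $N$, each with a number $\xi_N$, such that
\begin{equation}
\label{eq:cover}
\E\,\Psi_N\le e^{\Lambda_p+\eta},\qquad\text{where }\Psi_N=\sup_{\beta\in N}e^{f_{\beta,\xi_N}} .
\end{equation}
Every $\beta$ has such a neighborhood, by the definition of $\Lambda_p$ and bounded convergence. To handle large $\beta$, take a unit vector $u$ and the sets
\[
N_k=\big\{\beta:\ |\beta|>k,\ \big|\beta/|\beta|-u\big|<1/k\big\},\qquad \xi_{N_k}=0 .
\]
Almost surely $u\cdot U\ne0$, and then $\inf_{N_k}|\beta\cdot U|\to\infty$ as $k\to\infty$. Since $\sup_{|z|\ge t}\psi(z)\to0$ as $t\to\infty$, bounded convergence gives $\limsup_k\E\Psi_{N_k}\le1$. So \eqref{eq:cover} holds for some $N_k$. By compactness of the sphere, finitely many such sets cover the complement of a closed ball. Compactness of the ball completes the claim.

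Suppose that the maximum likelihood estimate exists and lies in $N$. The intercept score equation gives $|\sum_{l\ne i}\{R_l-\sigma(\hat\beta\cdot U_l)\}|\le1$. Together with \eqref{eq:w}, this yields
\[
|\Delta_n|^p\le\sum_{i,j}w_i^p|Y_j|^p\le2^pe^{|\xi_N|}\sum_{i,j}|Y_j|^p\prod_{l\ne i}\Psi_N(X_l,R_l).
\]
Since $\Psi_N$ is bounded and the units are independent, the right side has expectation $O(n^2e^{n(\Lambda_p+\eta)})$. Samples without a unique maximizer contribute at most $2^pn\E|Y|^p$. Sum over the cover and let $\eta\downarrow0$.

\textbf{c.} Let $X=S+\eta\tau$, where $0<\eta<1/2$, $S$ is a fair sign, and $\tau$ is an independent Student variable with three degrees of freedom. Let $\pi^\star=1-\eta$ on $\{X>0\}$ and $\pi^\star=\eta$ elsewhere. Take $U=V=(1,X)$, and let $Y$ be an independent standard normal. The slope of $\bar\beta$ is nonzero because $\mathrm{Cov}(R,X)>0$, so part \textbf{b} applies. At $\beta=(0,1+\omega)$, the symmetry $(X,R)\mapsto(-X,1-R)$ makes the convex function $\xi\mapsto\log\E e^{f_{\beta,\xi}}$ even. It is thus minimized at zero, and
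\[
\Lambda_p\ge\log\E\exp\big\{p\,\psi\big((1+\omega)(2R-1)X\big)\big\}\to p\omega\qquad\text{as }\eta\downarrow0. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}

\begin{proof}
For a function $f$ of $T$, let $f^{\rm o}$ and $f^{\rm e}$ be its odd and even parts under $T\mapsto-T$. The function $\pi^\star-1/2$ is odd, and
\begin{equation}
\label{eq:odd}
F_2^{\rm o}=T_2/2,\qquad F_3^{\rm o}=0,\qquad F_4^{\rm o}=40(T_2+T_4).
\end{equation}
Note that $|\alpha|^2=1.3225$. For a symmetric random variable $N$ and a real $s$, averaging over $\pm N$ gives
\begin{equation}
\label{eq:sinh}
\E\,\sigma(s+N)-\frac12=\frac12\,\E\frac{\sinh s}{\cosh s+\cosh N}.
\end{equation}

\textit{The logistic coefficient.} We have $L(\beta)+\log2=J(\beta\cdot U)$, where
\[
J(f)=\E\big[(\pi^\star-\tfrac12)f-\log\cosh(f/2)\big].
\]
The profile $g(t)=\max\{J(\beta\cdot U):\beta_1=-t\}$ is concave and is maximized at $b$. It suffices to show that
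\begin{equation}
\label{eq:profile}
g(0)\le0.0325,\qquad g(1)\ge0.0507 .
\end{equation}

Let $f=\beta\cdot U$ with $\beta_1=0$. The concave functional $J$ takes the same value at $f(T)$ and at $-f(-T)$, so $J(f)\le J(f^{\rm o})$. By \eqref{eq:odd}, $f^{\rm o}$ depends only on $(T_2,T_4)$. Put $s=|0.5T_2-0.1T_4|$. By \eqref{eq:sinh} and $\cosh N\ge1$,
\[
\big|\E[\pi^\star-\tfrac12\mid T_2,T_4]\big|\le\tfrac12\tanh(s/2).
\]
The function $y\mapsto\frac y2\tanh(s/2)-\log\cosh(y/2)$ is maximized at $y=s$. The maximum vanishes at $s=0$ and has derivative $s\sigma'(s)\le s/4$ in $s$, so it is at most $s^2/8$. Therefore $g(0)\le\E s^2/8=0.26/8=0.0325$.

Next take $f=e^{1/8}-F_1$, which has mean zero. Weighting by $F_1/e^{1/8}$ shifts $T_1$ by $1/2$, and hence $\alpha\cdot T$ by $-1/2$. Apply \eqref{eq:sinh} with $N=\alpha\cdot T$, and then Jensen's inequality with $\E\cosh N=e^{|\alpha|^2/2}$. This gives
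\[
\E[(\pi^\star-\tfrac12)f]\ge\frac{e^{1/8}\sinh(1/2)}{2\{\cosh(1/2)+e^{0.66125}\}}>0.0963 .
\]
Also $\E\log\cosh(f/2)\le\mathrm{Var}(F_1)/8=(e^{1/2}-e^{1/4})/8<0.0456$. This proves \eqref{eq:profile}.

\textit{The regression coefficient.} Put $f=(\mu^\star-\gamma\cdot U)/13.7$. The vector $\bar\gamma$ minimizes the convex function $\mathcal R(\gamma)=2\E[\pi^\star f^2]$. It suffices to find one $\gamma$ with $\gamma_1>0$ that has smaller $\mathcal R$ than every $\gamma$ with $\gamma_1=0$.

If $\gamma_1=0$, then \eqref{eq:odd} gives $f^{\rm o}=\ell\cdot T$ with $\ell_1=2$ and $\ell_3=1$, so $|\ell|^2\ge5$. We use the inequalities $\pi x^2+(1-\pi)y^2\ge\pi(1-\pi)(x-y)^2$ and $4\sigma'(z)=\cosh^{-2}(z/2)\ge e^{-z^2/4}$. With $A=I+\alpha\alpha^\top/2$, they give
\begin{align*}
\mathcal R(\gamma)&=\E\big[\pi^\star f(T)^2+(1-\pi^\star)f(-T)^2\big]
\ge\E\big[e^{-(\alpha\cdot T)^2/4}(\ell\cdot T)^2\big]\\
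&=(\det A)^{-1/2}\,\ell^\top A^{-1}\ell\ge5\,(1.66125)^{-3/2}>2.33 .
\end{align*}
Now choose $\gamma$ so that $\gamma\cdot U/13.7$ is $3F_1+F_4/40$ plus the constant that centers $f$. Then
\[
f^{\rm o}=T_3+h,\qquad h=2T_1-3\sinh(T_1/2),\qquad
f^{\rm e}=-3\{\cosh(T_1/2)-e^{1/8}\}-\frac{(T_2+T_4)^2-2}{40}.
\]
Gaussian moment formulas give
\[
\E h^2=4-6e^{1/8}+\tfrac92(e^{1/2}-1)<0.35^2,\qquad
\E(f^{\rm e})^2=\tfrac92(e^{1/2}+1)-9e^{1/4}+\tfrac1{200}<0.61^2 .
\]
Since $f^{\rm e}$ does not involve $T_3$, integration by parts in $T_3$ gives
\[
\big|\E[(2\pi^\star-1)T_3f^{\rm e}]\big|=\big|2\alpha_3\E[\sigma'(\alpha\cdot T)f^{\rm e}]\big|\le0.61/8 .
\]
Therefore
\begin{align*}
\mathcal R(\gamma)&=\E(f^{\rm o})^2+\E(f^{\rm e})^2+2\E[(2\pi^\star-1)f^{\rm o}f^{\rm e}]\\
&\le1+0.35^2+0.61^2+2(0.125+0.35)(0.61)<2.08. \qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{th:ks}}

\begin{proof}
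Order the labeled units by decreasing $T_1$, and index them by $(1),(2),\dots$

\textit{The extreme units.} Define $u_n$ by $ne^{|\alpha|^2/2}\PP(T_1>u_n+1)=1$. Then $u_n=a_n-1+o(1)$. Put $x_i=a_n(T_{i1}-u_n)$, and let $\phi$ be the standard normal density. Since $\sigma(z)=e^z\sigma(-z)$, the labeled points $(x_i,T_{i2},T_{i3},T_{i4},\varepsilon_i)$ have intensity
\[
\frac{ne^{|\alpha|^2/2}}{a_n}\,\phi\Big(u_n+1+\frac x{a_n}\Big)\,\sigma(-\alpha\cdot t)\,\phi(y)\prod_{j=2}^4\phi(t_j-\alpha_j)
\]
at $(x,t_2,t_3,t_4,y)$, where $t_1=u_n+x/a_n$. By Mills' ratio and dominated convergence, this tends to
\[
e^{-x}\phi(y)\prod_{j=2}^4\phi(t_j-\alpha_j)
\]
in $L^1$ on every set $\{x>c\}$. By the Poisson limit theorem, the top six labeled points converge jointly to the top six points of a Poisson process with this intensity. In the limit the $x_{(j)}$ are distinct. Independently of them, the vectors $(T_{(j)2},T_{(j)3},T_{(j)4},\varepsilon_{(j)})$ are independent $\mathcal N((0.5,-0.25,-0.1,0),I_4)$.

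\textit{The extreme weights.} Since $\max_i|T_i|=O_\PP(a_n)$, the features $F_2,F_3,F_4$ are $O_\PP(\log^3n)$ uniformly over the sample. Lemmas~\ref{lem:signs} and~\ref{lem:weights} therefore give
\[
\log w_i=bF_{i1}+O_\PP(\log^3n)
\]
uniformly over labeled units. Moreover, for $j\le5$,
\[
F_{(j)1}=(1+o_\PP(1))m_n,\qquad
F_{(j)1}-F_{(j+1)1}=(1+o_\PP(1))\frac{m_n}{2a_n}\big(x_{(j)}-x_{(j+1)}\big).
\]
The ratio $m_n/a_n$ dominates every power of $\log n$. Hence, for all $C>0$ and $j\le5$,
\begin{equation}
\label{eq:dominance}
\frac{\log w_{(1)}}{m_n}\pto b,\qquad \max_{l>j}\frac{w_{(l)}}{w_{(j)}}=o_\PP(n^{-C}).
\end{equation}
Outcomes and fitted values are uniformly $O_\PP(n)$, so
\begin{equation}
\label{eq:top}
\begin{aligned}
\Delta_n&=\frac{w_{(1)}}n\{r_{(1)}+o_\PP(1)\},&\qquad
\ipw&=\frac{w_{(1)}}n\{Y_{(1)}+o_\PP(1)\},\\
\est{NDR}&=\oreg+r_{(1)}+o_\PP(1),&
\est{H}&=Y_{(1)}+o_\PP(1).
\end{aligned}
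\end{equation}

\textit{Parts \textbf{a}--\textbf{c}, except for $\est{WLS}$.} The variable $Y_{(1)}-27.4a_n$ is asymptotically normal with mean $210-27.4+13.7(0.15)=184.655$ and variance $3(13.7)^2+1=564.07$. With the incorrect outcome model, $r_{(1)}/m_n\pto-\bar\gamma_1<0$, because every term other than $\hat\gamma_1F_{(1)1}$ is $O_\PP(\log^3n)$. With the correct one, $r_{(1)}=\varepsilon_{(1)}+O_\PP(a_n/\sqrt n)\leadsto\mathcal N(0,1)$. In both cases $\oreg$ has a finite limit, and \eqref{eq:dominance} gives $\widehat{\mathrm{se}}=(1+o_\PP(1))w_{(1)}|r_{(1)}|/n$. Substituting into \eqref{eq:top} proves the claims.

\textit{Weighted least squares.} Use the regressors $\tilde V_i=(1,x_i,T_{i2},T_{i3},T_{i4})$, which span the correct outcome model. The weighted fit is $\mu^\star(T_i)+\tilde c\cdot\tilde V_i$, where $\tilde c$ minimizes $\sum_iw_i(\varepsilon_i-\tilde c\cdot\tilde V_i)^2$. Let $M_n$ have rows $\tilde V_{(1)},\dots,\tilde V_{(5)}$. It converges in distribution to an almost surely invertible matrix $M$. Thus
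\[
c=M_n^{-1}(\varepsilon_{(1)},\dots,\varepsilon_{(5)})^\top
\]
converges in distribution. Given $M$, its limit is a nondegenerate centered Gaussian vector. The coefficient $c$ fits the top five units exactly. Comparing the objective at $\tilde c$ and at $c$ gives
\[
\min_{j\le5}w_{(j)}\,|M_n(\tilde c-c)|^2\le\max_{l>5}w_{(l)}\cdot O_\PP(n^2).
\]
By \eqref{eq:dominance}, $\tilde c-c\pto0$. The average of $x_i$ over all units is $-a_nu_n+o_\PP(1)$, so
\[
\est{WLS}-\ts=-\tilde c_1a_nu_n+O_\PP(1).
\]
Since $a_nu_n\sim2\log n$ and the limit of $c_1$ is almost surely nonzero, part \textbf{c} follows.

\textit{Part \textbf{d}.} The upper bound follows from Theorem~\ref{th:moments}\textbf{a}. For the lower bound, let $\mathbf e_1$ be the coordinate vector of $F_1$. Every $y\mathbf e_1$ with $y>0$ is heavy. Indeed, take
\[
A_n=\{0\le T_1-2\log(ny)\le1/n,\ |T_2|,|T_3|,|T_4|\le1\},
\]
for which $\PP(R=1,T\in A_n)=e^{-O(\log^2n)}$.

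Let $\beta(t)$ attain the profile $g(t)$ in \eqref{eq:profile}. By the implicit function theorem, $g$ is continuously differentiable and $\nabla L(\beta(t))=-g'(t)\mathbf e_1$. The intercept score vanishes, so
\[
|g'(t)|=\big|\E[\{R-\sigma(\beta(t)\cdot U)\}(F_1-\E F_1)]\big|\le\mathrm{Var}(F_1)^{1/2}<0.61 .
\]
If $tg'(t)\le1/400$ on all of $(0,1]$, then
\[
g(1)-g(0)\le\int_0^1\min\Big\{0.61,\frac1{400t}\Big\}dt=\frac{1+\log244}{400}<0.017,
\]
contrary to \eqref{eq:profile}. So $tg'(t)>1/400$ for some $t\in(0,1]$. Apply Lemma~\ref{lem:jump} with $p=1$, $Q=P$ and $\beta=\beta(t)$. Here $-v=g'(t)\mathbf e_1$ is heavy and $\beta\cdot v=tg'(t)>1/400$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:acc}}

\begin{proof}
All statements in this proof hold outside events of vanishing probability. By \eqref{eq:top}, both $\ipw$ and $\est{H}$ exceed $27a_n$, while $\oreg=O_\PP(1)$. The left endpoint of $I_n$ is therefore $\oreg-\delta_n$. If $r_{(1)}<0$, then $\dr$ lies below this endpoint, and $\acc=\oreg-\delta_n$. If $r_{(1)}>0$, then $\dr>27a_n$. Since $\acc$ lies between $\dr$ and the weighting estimator, it too exceeds $27a_n$. Finally, $\PP(r_{(1)}<0)$ tends to $1$ with the incorrect outcome model and to $1/2$ with the correct one.
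\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}

\begin{proof}
Here $\oreg=0$ and $\dr=\ipw$. Suppose that such functions exist, and put
\[
B_n=\{y\in[1/2,3]:g_n(0,y,y)>1/2\}.
\]
For $z\in[1,2]$, let $P_z$ have $X\equiv0$ and $Y\sim\mathcal N(z,1)$. Then $\hat\pi$ is correct, so $P_z(\ipw\in B_n)\to1$. By dominated convergence, this persists when $z$ is uniform on $[1,2]$. Given the labels and the noise, $\ipw$ is affine in $z$ with slope $2\sum_iR_i/n$. This slope exceeds $1/2$ with probability tending to one, and then the conditional density of $\ipw$ is at most $2$. Hence $B_n$ has Lebesgue measure at least $1/2-o(1)$.

Now let $X$ be standard exponential, and let $Y$ be an independent standard normal. Then $\hat\mu$ is correct and $\ts=0$. The weight $W=R(1+e^X)$ satisfies $\PP(W>t)=1/\{2(t-1)\}$ for $t\ge2$. By \eqref{eq:trunc} and \eqref{eq:max}, there is a $C$ with $\PP(1<\rho_n\le C)\ge1/4$ for large $n$. Given $\mathcal X$, we have $\ipw\sim\mathcal N(0,\rho_n^2)$. The density of $\ipw$ on $[1/2,3]$ is thus bounded below, uniformly in large $n$. So $\PP(\ipw\in B_n)$ does not vanish, which contradicts consistency.
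\end{proof}

\subsection{Proof of Theorem~\ref{th:gate}}

\begin{proof}
Both $\acc$ and $\oreg$ lie in $I_n$, so $\est{G}$ is safe. By Lemma~\ref{lem:weights} and the law of large numbers, $\bar w\pto\E W\in(0,\infty]$. This proves the last assertion.

Suppose that the outcome model is correct, so that $\oreg\pto\ts$. If $\E W=\infty$, then $\est{G}=\oreg$ with probability tending to one. If $\E W<\infty$, then $t\PP(W>t)\to0$, and Theorem~\ref{th:criterion}\textbf{a} gives $|\est{G}-\oreg|\le|\Delta_n|\pto0$.

Suppose instead that the propensity model is correct. Then $\E W=1$, $\E[W|Y|]=\E|Y|$ and $\E[W|V|]=\E|V|$. Lemma~\ref{lem:weights} and the law of large numbers give $\ipw\pto\ts$ and $n^{-1}\sum_iw_iV_i\pto\E V$. Hence $\dr\pto\ts$. With probability tending to one, $\est{G}$ equals $\acc$, which lies between $\dr$ and $\ipw$.
\end{proof}

\end{document}
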